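# Near-Optimality of Partial Regularization for Saddle Point Seeking in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex-concave problems whose coupling is Lipschitz continuous in a given pair of norms, and methods that solve regularized subproblems exactly in one variable at a time. For unit balls in $\ell_2$-sums of sufficiently many copies of any two finite-dimensional normed spaces, we determine the best duality gap attainable in $N$ rounds, up to a factor $O(\ln^2N)$. It is the product of two martingale constants, one for each player. A two-step partial regularization method attains this rate, and the lower bound covers randomized and parallel methods. On high-dimensional $\ell_p$ and $\ell_q$ balls with $p,q\ge2$ the rate is $N^{-1/p-1/q}$, up to the same factor. The rate $1/N$ of area convexity does not extend to nonlinear coupling, and on two boxes there is no dimension-free polynomial rate.

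**Key words:** Saddle point, partial regularization, decomposition, oracle complexity, martingale.

## 1. Introduction

Let $X$ and $Y$ be nonempty closed convex subsets of the unit balls of two finite-dimensional normed spaces, and let $L$ be finite and convex-concave on a neighborhood of $X\times Y$. We look for a point $(\bar x,\bar y)\in X\times Y$ with a small duality gap

$$\operatorname{gap}(\bar x,\bar y)=\max_{y\in Y}L(\bar x,y)-\min_{x\in X}L(x,\bar y).\tag{1.1}$$

Our only quantitative assumption concerns the interaction of the variables:

$$|L(x,y)-L(x',y)-L(x,y')+L(x',y')|\le\Lambda\|x-x'\|\,\|y-y'\|.\tag{1.2}$$

We call $\Lambda>0$ the *coupling constant*. For smooth $L$ it bounds the mixed second derivative. Terms depending on one variable alone are unrestricted.

Ruszczyński [12] showed that saddle points of nonsmooth functions can be found without solving saddle point subproblems. In his method each player predicts a move by optimizing $L$, with a quadratic regularizing term, while the opponent's variable is frozen. We ask how many such subproblems are needed when any regularizing terms are allowed.

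In Euclidean norms the rate is $\Lambda/N$. Luo, Rodomanov and Stich [7] attain it in $N$ communication rounds for composite problems with smooth coupling, and prove its optimality among gradient-span methods. Their lower bound, like those of [10, 18], uses bilinear coupling.

For other norms the analysis of extragradient methods [6, 9] requires strongly convex regularizers. On a box, or on an $\ell_p$ ball with $p>2$, the range of such a regularizer grows as a power of the dimension. This obstacle is sometimes an artifact of the method. Sherman's *area convexity* [13], refined in [4], gives the rate $\Lambda/N$, up to logarithms, for bilinear games between a box and a simplex or an $\ell_1$ ball. We shall prove that for nonlinear coupling the obstacle is real, and determine its size.

We use the following model. A *method* works in rounds. In each round it asks at most $J$ questions, where $J\ge2$, chosen on the basis of earlier answers and a random seed. A question is either a point of $X\times Y$ or one of the subproblems

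$$\min_{x\in X}\,[L(x,y)+R(x)],\qquad \max_{y\in Y}\,[L(x,y)-R(y)].\tag{1.3}$$

The frozen variable is any feasible point, and $R$ is any closed proper convex function that is finite somewhere on the feasible set. A subproblem is answered by its exact solution, the one of least Euclidean norm if there are several. At every point named, and at every solution paired with its frozen variable, the method also receives all local information on $L$: the value, the subdifferentials and any derivatives.

After $N\ge2$ rounds the method outputs a point of $X\times Y$. Let $\varepsilon_N$ be the infimum over methods of the worst expected gap over functions satisfying (1.2).

For a finite-dimensional normed space $E\neq\{0\}$, let $\delta_N(E)$ be the least $\delta\ge 0$ such that

$$\sum_{t=1}^N\mathbb E\|f_t-f_{t-1}\|^2\le N\delta^2\,\mathbb E\|f_N\|^2\tag{1.4}$$

for all $E$-valued martingales $f_0,\dots,f_N$ on finite probability spaces; $f_0$ may be random. Suppose that $x$ has $n$ blocks in $E$, that $y$ has $n$ blocks in $F$, and that $X,Y$ are the unit balls of $\ell_2^n(E)$ and $\ell_2^n(F)$. Our main result is that, for all sufficiently large $n$,

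$$\frac{c\,\Lambda\,\delta_N(E)\,\delta_N(F)}{\ln^2N}\le\varepsilon_N\le C\,\Lambda\,\delta_N(E)\,\delta_N(F),\tag{1.5}$$

with absolute constants $c,C>0$.

The lower bound is the principal contribution. It comes from Wald's game of naming the larger number [16]. The usual mixed extension of this game with $M$ numbers has coupling constant of order $M$ in the uniform norm on distribution functions. We construct a nonlinear convex-concave version whose constant is $O(\ln^2M)$. To hide it from the method we use shifted minima and random directions, as in lower bounds for minimization [2, 8, 17]. The upper bound combines a known two-step proximal scheme [3, 15] with a regularizer built from martingales, an idea of Pisier [11] brought to online learning in [14].

Section 2 constructs the game, and section 3 derives the lower bound. Sections 4 and 5 describe and analyze the method. Section 6 treats $\ell_p$ norms and inexact information.

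We write $s_+=\max(s,0)$, and $p'$ for the exponent conjugate to $p$. For $u\in R^M$, the vector $u^{[s]}$ is obtained by setting to zero the coordinates with indices above $s$. The letters $c$ and $C$ denote positive absolute constants.

## 2. The game

Fix $M\ge2$ and put $\nu=8\ln(M+1)$. For $b\in(0,\infty)^M$ we define the *soft running minimum*

$$Q_t(b)=\Big(1+\sum_{i=1}^tb_i^{-\nu}\Big)^{-1/\nu},\qquad t=0,\dots,M.$$

It starts at $Q_0=1$, decreases in $t$, and satisfies $Q_t(b)\le b_i$ for $i\le t$. One may read $Q_t(b)$ as the probability of naming a number not smaller than $t$. The minimizing player chooses $a$, the maximizing player chooses $b$, and the payoff is

$$G(a,b)=-\sum_{t=1}^MQ_t(a)\,[Q_{t-1}(b)-Q_t(b)].\tag{2.1}$$

With the convention $Q_{M+1}=0$, summation by parts gives

$$G(a,b)=-Q_1(a)+\sum_{t=1}^M[Q_t(a)-Q_{t+1}(a)]\,Q_t(b).\tag{2.2}$$

**Lemma 1.** *Let $0<\zeta\le1/8$, and consider $G$ on $[\zeta,\infty)^M\times[\zeta,\infty)^M$ with the maximum norm in both variables.*

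(a) *$G$ is convex and nonincreasing in $a$, and concave and nondecreasing in $b$. Its partial derivatives lie in $[-1,1]$.*

(b) *$G$ has coupling constant $K=3\nu\ln(1/\zeta)$. Its second derivatives in $a$ alone and in $b$ alone have norm at most $(\nu+1)/\zeta$.*

(c) *Changing the coordinates $a_j$, $j>s$, by at most $\mu$ changes $G$ by at most $b_s\mu$. The same holds with $a$ and $b$ interchanged.*

(d) *If all coordinates of $a^*$ and $b^*$ are at least $1$, then $G(a,b^*)-G(a^*,b)\ge3/4-b_M$.*

**Proof.** For $i\le t$ we have $g_{ti}:=\partial Q_t/\partial b_i=(Q_t/b_i)^{\nu+1}$, and $g_{ti}=0$ for $i>t$. Since $\sum_{i\le t}(Q_t/b_i)^\nu\le1$, it follows that $\sum_ig_{ti}\le1$ and $\sum_ig_{ti}b_i\le Q_t$. The second derivative of $Q_t$ in a direction $h$ equals

$$(\nu+1)\Big[\frac1{Q_t}\Big(\sum_ig_{ti}h_i\Big)^2-\sum_i\frac{g_{ti}h_i^2}{b_i}\Big].$$

By the Cauchy–Schwarz inequality it lies between $-(\nu+1)\|h\|_\infty^2/\zeta$ and $0$. Thus $Q_t$ is concave, nondecreasing and 1-Lipschitz.

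The bracketed weights in each of (2.1) and (2.2) are nonnegative, with sum at most $1$. This proves (a) and the second part of (b). The weights with $t>s$ sum to at most $b_s$ in (2.1) and at most $a_s$ in (2.2), which proves (c).

To estimate the coupling, fix $i$. The sequence $t\mapsto g_{ti}$ is zero before $t=i$, jumps to $g_{ii}$, and then decreases. Its total variation is therefore at most $2g_{ii}$. With $W_i=Q_i^{-\nu}$ we obtain

$$\sum_{t=1}^M\|\nabla Q_t-\nabla Q_{t-1}\|_1\le2\sum_{i=1}^M\Big(\frac{Q_i}{b_i}\Big)^\nu=2\sum_{i=1}^M\frac{W_i-W_{i-1}}{W_i}\le2\ln W_M.\tag{2.3}$$

As $W_M\le(M+1)\zeta^{-\nu}$, the right side is at most $K$. Hence the vector of weights in (2.1) is $K$-Lipschitz from $\ell_\infty$ to $\ell_1$. Each $Q_t(a)$ is 1-Lipschitz, so (b) follows.

Finally, $Q_M(a^*)$ and $Q_M(b^*)$ are at least $(M+1)^{-1/\nu}\ge7/8$. By (2.1), $G(a,b^*)\ge-1/8$ and $G(a^*,b)\le-\frac78(1-Q_M(b))\le-\frac78+b_M$. This gives (d). □

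By (c), a player gains little from coordinates that the opponent has not reached. Exact answers would reveal even a small gain, so we must remove it entirely. We may use steep penalties for this, because functions of one variable do not affect (1.2).

We need a simple extension rule. Let $f$ be convex on a product $B$ of closed intervals and $\beta$-Lipschitz in the $\ell_1$ norm, and let $\Pi$ be the coordinatewise projection on $B$. Since $\|z-a\|_1=\|z-\Pi z\|_1+\|\Pi z-a\|_1$ for $a\in B$,

$$f(\Pi z)+\beta\|z-\Pi z\|_1=\inf_{a\in B}\,[f(a)+\beta\|z-a\|_1].\tag{2.4}$$

In particular, the left side is convex on the whole space.

Put $\zeta=10^{-3}M^{-2}$ and $\kappa=10M\zeta$, and define the open sets

$$O_s=\{u\in R^M:\ |u_s|<5\zeta,\ \ |u_j|<\zeta\ \text{ for all } j>s\}.$$

**Lemma 2.** *There is a function $H:R^M\times R^M\to R$ with the following properties.*

(a) *$H$ is convex-concave, Lipschitz and infinitely differentiable. In the maximum norms it has coupling constant $K\le C\ln^2M$.*

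(b) *If $u\in O_s$, then $H(u,v)=H(u^{[s]},v)$ and $H(v,u)=H(v,u^{[s]})$ for all $v$.*

(c) *Let $s<M$, $|v_s|\le\zeta$ and $\mu=\max_{j>s}|u_j|$. Each of the differences*
$$H(u,v)-H(u^{[s]},v),\qquad H(v,u^{[s]})-H(v,u)$$
*is at most $\kappa\zeta$ if $\mu\le\zeta$, and exceeds $\kappa\zeta$ if $\mu\ge5\zeta$.*

(d) *If $u^*,v^*\in[1,3]^M$ and $|v_M|\le\zeta$, then $H(u,v^*)-H(u^*,v)\ge1/2$ for all $u$.*

**Proof.** Set

$$m_t(u)=\min_{1\le i\le t}(u_i+8i\zeta),\qquad a_t(u)=\max(\zeta,m_t(u)),$$

$$h(u)=\sum_{t=1}^M(\zeta-m_t(u))_++4\kappa\sum_{t=1}^M(|u_t|-2\zeta)_+.$$

Let $w,w'$ be independent random vectors with an infinitely differentiable density supported in $[-\zeta,\zeta]^M$. We define

$$H(u,v)=\mathbb E\,\big[G(a(u+w),a(v+w'))+h(u+w)-h(v+w')\big].$$

(a) By Lemma 1(a) and (2.4), the function $m\mapsto G(\max(\zeta,m),b)+\sum_t(\zeta-m_t)_+$ is convex and nonincreasing. Each $m_t(u)$ is concave, so $H$ is convex in $u$. Concavity in $v$ follows in the same way. The map $u\mapsto a(u)$ is nonexpansive in the maximum norm, so Lemma 1(b) gives the coupling constant. Finally, $H$ is a mollification of a Lipschitz function.

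(b) For $u\in O_s$ and $j>s$,

$$u_j+w_j+8j\zeta\ge6\zeta+8s\zeta\ge u_s+w_s+8s\zeta,\qquad |u_j+w_j|\le2\zeta.$$

Thus, on $O_s$, neither $a(u+w)$ nor $h(u+w)$ depends on the coordinates beyond $s$. Since $u^{[s]}\in O_s$, the claim follows.

(c) We have $a_s(v+w')\le2\zeta+8s\zeta\le\kappa$. The vectors $a(u+w)$ and $a(u^{[s]}+w)$ agree up to index $s$ and differ by at most $\mu$ afterwards. By Lemma 1(c), the term $G$ contributes at most $\kappa\mu$ in absolute value to either difference.

Next,
$$(\zeta-m_t(u+w))_+=\max_{i\le t}\,(\zeta-u_i-w_i-8i\zeta)_+,$$
and indices with $|u_i|\le\zeta$ contribute zero to this maximum. Therefore $h(u+w)-h(u^{[s]}+w)$ vanishes if $\mu\le\zeta$, and it is always at least $4\kappa(\mu-3\zeta)$. For $\mu\ge5\zeta$ both differences are thus at least $3\kappa\mu-12\kappa\zeta\ge3\kappa\zeta$.

(d) We have $m_t(u^*+w)\ge1$ and $h(u^*+w)\le12\kappa M$, and likewise for $v^*$. Also $h\ge0$ and $a_M(v+w')\le\kappa$. By Lemma 1(d), the difference is at least $3/4-\kappa-24\kappa M\ge3/4-250M^2\zeta=1/2$. □

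## 3. The lower bound

We now embed the game in a given space so that its coordinates can only be discovered in order.

A *$(p,\delta)$-system of length $M$ in $E$*, where $\delta>0$, consists of a finite probability space $\Omega$ with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_M$, a function $f:\Omega\to E$, and martingale differences $e_1,\dots,e_M:\Omega\to E^*$, such that

$$\|f\|_{L_p}\le1,\qquad\|e_t\|_{L_{p'}}\le1,\qquad\mathbb E\langle e_t,f\rangle=\delta,\quad t=1,\dots,M.\tag{3.1}$$

**Lemma 3.** *Every $E$ has a $(2,\delta)$-system of length $M=2N+1$ with $\delta\ge\delta_N(E)/4$.*

**Proof.** Choose a martingale with $\mathbb E\|f_N\|^2=1$ for which the left side of (1.4) is at least $\frac34N\delta_N(E)^2$. Extend it and its filtration constantly to all negative times and all times above $N$.

Let $S$ be independent of the martingale and uniform on the $3N$ integers $1-N,\dots,M-1$. Put $g_t=f_{t-S}$, and use the correspondingly shifted filtration, with $S$ known at time $0$. For each $t=1,\dots,M$, the index $t-S$ takes every value $1,\dots,N$ with probability $1/(3N)$. So all the increments $g_t-g_{t-1}$ have the same $L_2$ norm $\sigma\ge\delta_N(E)/2$.

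Choose an $\mathcal F_t$-measurable $e_t'$ of $L_2$ norm one with $\mathbb E\langle e_t',g_t-g_{t-1}\rangle=\sigma$. Then $f=g_M$ and $e_t=\frac12(e_t'-\mathbb E[e_t'\mid\mathcal F_{t-1}])$ satisfy (3.1) with $\delta=\sigma/2$. □

**Theorem 1.** *Let $1<p,q\le\infty$. Suppose that $E$ has a $(p,\delta_X)$-system and $F$ has a $(q,\delta_Y)$-system, both of length $M=2N+1$. Let $X,Y$ be the unit balls of $\ell_p^n(E)$ and $\ell_q^n(F)$, with $n$ sufficiently large in terms of $J$, $p$, $q$ and the two systems. Then for every method with $N$ rounds there is an infinitely differentiable convex-concave function on the whole space, satisfying (1.2), on which*

$$\operatorname{gap}(\bar x,\bar y)\ge\frac{c\,\Lambda\,\delta_X\delta_Y}{\ln^2N}$$

*with probability at least $1/2$.*

**Proof.** We normalize the norms and the duality pairing by averaging over the $n$ blocks. This changes the spaces only by an isometry.

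*The function.* Draw independent points $\omega_1,\dots,\omega_n$ from the first system, and put

$$(Ux)_t=\frac4{\delta_Xn}\sum_{l=1}^n\langle e_t(\omega_l),x_l\rangle,\qquad x^*=\tfrac12\big(f(\omega_1),\dots,f(\omega_n)\big).$$

Define $V$ and $y^*$ from an independent sample of the second system. By (3.1) and the law of large numbers, for large $n$ the following hold with probability at least $3/4$:

$$x^*\in X,\quad y^*\in Y,\quad Ux^*,Vy^*\in[1,3]^M,\quad\|U\|\le\frac8{\delta_X},\quad\|V\|\le\frac8{\delta_Y}.\tag{3.2}$$

Here $U$ and $V$ map into $\ell_\infty^M$. With $\lambda=\Lambda\delta_X\delta_Y/(64K)$, let

$$L^s(x,y)=\lambda H\big((Ux)^{[s]},(Vy)^{[s]}\big),\qquad L=L^M.$$

All these functions are convex-concave. Under (3.2), $L$ satisfies (1.2).

*The auxiliary run.* Let $\mathcal G_s$ be generated by the seed of the method and by the atoms at time $s$ that contain the $2n$ sample points. Then $L^s$ is $\mathcal G_s$-measurable.

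Let $x\in X$ be $\mathcal G_{j-1}$-measurable. Given $\mathcal G_{j-1}$, the terms of $(Ux)_j$ are independent with mean zero. Put $B=\max_{t,\omega}\|e_t(\omega)\|$ and $\gamma=\min(1,2-2/p)>0$. Since $n^{-2}\sum_l\|x_l\|^2\le n^{-\gamma}$, Chebyshev's inequality gives

$$\mathbb P\{|(Ux)_j|\ge\zeta\}\le\frac{16B^2}{\delta_X^2\zeta^2n^\gamma}.\tag{3.3}$$

The analogous estimate holds in $Y$.

Consider the run in which round $i$ is answered for $L^{2i}$ in place of $L$. If these answers are inconsistent, let the method continue in any fixed way. Call a point *small from $s$* if its image under $U$ or $V$ has all coordinates $j\ge s$ in $(-\zeta,\zeta)$. We require three things:

1. The points named and the variables frozen in round $i$ are small from $2i-1$.
2. For each subproblem of round $i$, its solution for $L^{2i-1}$ is small from $2i$, and its solution for $L^{2i}$ is small from $2i+1$.
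3. The output $\bar y$ is small from $M$.

Every point required to be small from $s$ is $\mathcal G_{s-1}$-measurable. There are at most $(3JN+1)M$ coordinates to check. By (3.3), for large $n$ all three requirements hold with probability at least $3/4$, whatever the method.

*The true run.* We show by induction that, when these requirements hold, the run on $L$ coincides with the auxiliary run. Consider round $i$ and put $s=2i-1$. By Lemma 2(b),

$$L=L^{s+1}\quad\text{on the open set}\quad\{(x,y):Ux\in O_{s+1},\ Vy\in O_{s+1}\}.\tag{3.4}$$

The points named in this round belong to that set, so their answers agree.

Now take a minimization subproblem with frozen variable $y$, and put $v=Vy$. As $v\in O_s\cap O_{s+1}$, truncating $v$ at $s$ or at $s+1$ does not change $H(\cdot,v)$. Let $x'$ and $x''$ be the solutions for $L^s$ and $L^{s+1}$. When we add their two optimality inequalities, the terms with $R$ cancel:

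$$(L^{s+1}-L^s)(x'',y)\le(L^{s+1}-L^s)(x',y).$$

By Lemma 2(c) with $u=(Ux')^{[s+1]}$, the right side is at most $\lambda\kappa\zeta$. The same lemma with $u=(Ux'')^{[s+1]}$ then yields $|(Ux'')_{s+1}|<5\zeta$. Since $x''$ is small from $s+2$, we have $Ux''\in O_{s+1}$.

By (3.4), $L=L^{s+1}$ near $(x'',y)$. So $x''$ solves the subproblem for $L$ locally, and hence globally. The two convex solution sets agree near $x''$, which is therefore the element of least Euclidean norm in both. The local information agrees as well. Maximization subproblems are handled in the same way, with the second difference in Lemma 2(c). This completes the induction.

With probability at least $1/2$, both (3.2) and the three requirements hold. Lemma 2(d) then gives

$$\operatorname{gap}(\bar x,\bar y)\ge L(\bar x,y^*)-L(x^*,\bar y)\ge\lambda/2.$$

By averaging, there is a fixed sample satisfying (3.2) for which this holds with probability at least $1/2$ over the seed. It remains to recall that $K\le C\ln^2N$. □

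## 4. The method

Fix the number $T$ of iterations. A convex function $\psi$, finite on a neighborhood of the unit ball, is a *regularizer of resolution $\alpha$* if $0\le\psi\le1$ on the ball and, for all $x,x'$ in the ball,

$$\psi(x)+\psi(x')-2\psi\Big(\frac{x+x'}2\Big)\ge\frac1T\Big(\frac{\|x-x'\|^2}{\alpha^2}-1\Big).\tag{4.1}$$

Thus strong convexity is required only at distances above $\alpha$.

For $g\in\partial\psi(x)$ let $D(x',x)=\psi(x')-\psi(x)-\langle g,x'-x\rangle$. The subgradient inequality at the midpoint shows that $D(x',x)$ is at least the left side of (4.1).

Let $\phi$ be a finite closed convex function on $X$, and suppose that $\hat x$ minimizes $\phi+\rho D(\cdot,x)$ over $X$. By the optimality conditions, there is $\hat g\in\partial\psi(\hat x)$ such that $\hat x$ also minimizes $\phi+\rho\langle\hat g-g,\cdot\rangle$ over $X$. With this subgradient,

$$\phi(\hat x)+\rho D(\hat x,x)+\rho D(z,\hat x)\le\phi(z)+\rho D(z,x),\qquad z\in X.\tag{4.2}$$

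We always attach such a subgradient to the solution of a subproblem. It can be found from local information on $\phi$.

Let $\psi_X,\psi_Y$ be regularizers of resolutions $\alpha_X,\alpha_Y$, with distances $D_X,D_Y$.

**Initialization.** Let $x^0$ minimize $\psi_X$ over $X$ and $y^0$ minimize $\psi_Y$ over $Y$, with subgradients certifying optimality. Set $\rho=T\Lambda\alpha_X\alpha_Y/2$ and $k=0$.

**Prediction.** Find
$$\xi^k\in\arg\min_{x\in X}[L(x,y^k)+\rho D_X(x,x^k)],\qquad\eta^k\in\arg\max_{y\in Y}[L(x^k,y)-\rho D_Y(y,y^k)].$$

**Step.** Find
$$x^{k+1}\in\arg\min_{x\in X}[L(x,\eta^k)+\rho D_X(x,x^k)],\qquad y^{k+1}\in\arg\max_{y\in Y}[L(\xi^k,y)-\rho D_Y(y,y^k)].$$

**Stopping test.** If $k=T-1$, output the averages $\bar x$ of $\xi^0,\dots,\xi^{T-1}$ and $\bar y$ of $\eta^0,\dots,\eta^{T-1}$. Otherwise repeat from Prediction with $k+1$ in place of $k$.

The prediction is that of [12], with a general distance. The subgradient step of [12] is replaced by a second pair of subproblems, as in [3, 15]. One iteration takes two rounds with two questions each.

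## 5. Convergence

**Theorem 2.** *Under (1.2), the output of the method satisfies $\operatorname{gap}(\bar x,\bar y)\le3\Lambda\alpha_X\alpha_Y$.*

**Proof.** Fix $(x,y)\in X\times Y$ and an iteration $k$. Put

$$s=\frac{\|\xi^k-x^k\|}{\alpha_X},\quad s'=\frac{\|x^{k+1}-\xi^k\|}{\alpha_X},\quad t=\frac{\|\eta^k-y^k\|}{\alpha_Y},\quad t'=\frac{\|y^{k+1}-\eta^k\|}{\alpha_Y}.$$

Apply (4.2) to the prediction with $z=x^{k+1}$, and to the step with $z=x$. Adding the two inequalities and using (4.1), we get

$$L(\xi^k,y^k)-L(x^{k+1},y^k)+L(x^{k+1},\eta^k)-L(x,\eta^k)\le\rho[D_X(x,x^k)-D_X(x,x^{k+1})]+\frac\rho T(2-s^2-s'^2).$$

By (1.2), the sum of the first three terms on the left is at least $L(\xi^k,\eta^k)-2\rho s't/T$. Hence

$$L(\xi^k,\eta^k)-L(x,\eta^k)\le\rho[D_X(x,x^k)-D_X(x,x^{k+1})]+\frac\rho T(2+2s't-s^2-s'^2).$$

For the other player we obtain in the same way

$$L(\xi^k,y)-L(\xi^k,\eta^k)\le\rho[D_Y(y,y^k)-D_Y(y,y^{k+1})]+\frac\rho T(2+2st'-t^2-t'^2).$$

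The last terms of these two inequalities add up to at most $4\rho/T$. The initialization ensures that $D_X(x,x^0)\le1$ and $D_Y(y,y^0)\le1$. Averaging over $k$ and using convexity-concavity gives $L(\bar x,y)-L(x,\bar y)\le6\rho/T=3\Lambda\alpha_X\alpha_Y$. □

It remains to find a regularizer of the right resolution. We take an extremal value over martingales, as in [11] and [5, Lemma 2.4].

**Lemma 4.** *Every $E$ has a regularizer of resolution $8\delta_T(E)$.*

**Proof.** Put $\delta=\delta_T(E)$. Consider finite martingales in the unit ball of the form $f_t=f_{t-1}+\sigma_th_t$. Here $f_0$ is constant, the $\sigma_t$ are independent symmetric signs, and $h_t$ depends on $\sigma_1,\dots,\sigma_{t-1}$. The *score* of such a martingale is $\mathbb E\sum_t(\|h_t\|^2-4\delta^2)_+$. Let $A_m<\infty$ be the supremum of the scores for length $m$. We claim that $A_m\le4T\delta^2$.

Let $\tau_1,\tau_2,\dots$ be the successive times at which $\|h_t\|>2\delta$, equal to $\infty$ when there are no more. Since $h_t$ is predictable, both $\tau_i-1$ and $\tau_i$ are stopping times. Sample the martingale at $\tau_1-1,\tau_1,\dots,\tau_T-1,\tau_T$, all truncated at $m$. The result has fewer than $2T$ steps, so two applications of (1.4) give

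$$\mathbb E\sum_{i\le T,\ \tau_i<\infty}\|h_{\tau_i}\|^2\le2T\delta^2.$$

Therefore $\mathbb P\{\tau_T<\infty\}\le1/2$. The continuation after $\tau_T$ has conditional score at most $A_m$. Thus $A_m\le2T\delta^2+A_m/2$, which proves the claim.

Let $A(x)$ be the supremum of the scores of martingales starting at $x$. If $x\pm h$ lie in the ball, we can take a first step to $x\pm h$ and continue from there. So

$$A(x)\ge\tfrac12[A(x+h)+A(x-h)]+(\|h\|^2-4\delta^2)_+.$$

Being bounded and midpoint concave, $A$ is concave on the open ball. The function $\psi(x)=1-A(x/2)/(4T\delta^2)$ is then convex on the open ball of radius $2$, with values in $[0,1]$. For this function the left side of (4.1) is at least $\frac2T\big(\|x-x'\|^2/(64\delta^2)-1\big)_+$. □

**Theorem 3.** *Let $E,F$ be nonzero finite-dimensional normed spaces, let $N,J\ge2$, and let $X,Y$ be the unit balls of $\ell_2^n(E)$ and $\ell_2^n(F)$. Then the upper bound in (1.5) holds for every $n$, and the lower bound holds for all $n\ge n_0(E,F,N,J)$.*

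**Proof.** The lower bound follows from Lemma 3 and Theorem 1.

For the upper bound take $T=\lfloor N/2\rfloor\ge N/3$. Summing (1.4) over the blocks shows that $\delta_T(\ell_2^n(E))\le\delta_T(E)$. Appending zero steps to a martingale shows that $T\delta_T(E)^2\le N\delta_N(E)^2$, so $\delta_T(E)\le\sqrt3\,\delta_N(E)$. The same holds for $F$. Now apply Lemma 4 and Theorem 2. □

The regularizers depend only on the two norms, each taken separately, and on $N$. Theorem 3 shows that adapting them to the opponent or to the history can gain at most a factor $O(\ln^2N)$ in the worst case. The theorem counts subproblems only; the regularizer of Lemma 4 need not be easy to compute.

## 6. Application to problems in $\ell_p$ norms

In $\ell_p$ norms the regularizers are explicit, and polynomial dimension suffices for the lower bound. Write $\bar p=\max(p,2)$.

**Theorem 4.** *Let $1\le p,q\le\infty$, and let $X,Y$ be the unit balls of $\ell_p^n$ and $\ell_q^n$, $n\ge3$. There is a constant $C_{pq}$ such that*

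$$\varepsilon_N\ge\frac{c\,\Lambda\,N^{-1/\bar p-1/\bar q}}{\ln^2N}\qquad\text{whenever } n\ge(JN)^{C_{pq}}.$$

*If $p,q>1$, then $\varepsilon_N\le C_{pq}\Lambda N^{-1/\bar p-1/\bar q}$ for every $n$. If an exponent equals $1$, the upper bound holds with an additional factor $\sqrt{\ln n}$ for each such exponent.*

**Proof.** We use the uniform convexity inequalities (see [1])

$$\|x+h\|_p^p+\|x-h\|_p^p-2\|x\|_p^p\ge2\|h\|_p^p,\qquad2\le p<\infty,$$

$$\|x+h\|_p^2+\|x-h\|_p^2-2\|x\|_p^2\ge2(p-1)\|h\|_p^2,\qquad1<p\le2.$$

They give the following regularizers. In the last row we also use $\|h\|_1\le e\|h\|_r$.

| $p$ | $\psi(x)$ | $\alpha$ |
|---|---|---|
| $p=\infty$ | $0$ | $2$ |
| $2\le p<\infty$ | $\Vert x\Vert_p^p$ | $2T^{-1/p}$ |
| $1<p<2$ | $\Vert x\Vert_p^2$ | $\sqrt{2/((p-1)T)}$ |
| $p=1$ | $\Vert x\Vert_r^2$, $r=1+1/\ln n$ | $e\sqrt{2\ln n/T}$ |

Theorem 2 now yields the upper bounds.

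For the lower bound we exhibit $(p,M^{-1/\bar p})$-systems in $E=R$.

For $p\ge2$, let $I$ be uniform on $\{1,\dots,M\}$ and known at time $0$. Let $\sigma$ be an independent symmetric sign revealed at time $I$. Take $f=\sigma$ and $e_t=M^{1/p'}\sigma\mathbf 1_{\{I=t\}}$.

For $p<2$, take independent symmetric signs $e_t$ and $f=M^{-1/2}\sum_te_t$.

If $p,q>1$, Theorem 1 applies. The quantities averaged in (3.2), as well as $B$, $1/\delta_X$, $1/\delta_Y$ and $1/\zeta$, are bounded by fixed powers of $M$. Chebyshev's inequality and (3.3) therefore show that $n\ge(JN)^{C_{pq}}$ suffices.

If $p=1$, estimate (3.3) fails, and we modify the construction. Let $\Pi$ be the projection on $[-\sqrt M,\sqrt M]^n$, in the normalization of section 3. Replace $Ux$ by $U\Pi x$, and add $\beta\|x-\Pi x\|_1$ to every $L^s$. By (2.4), all $L^s$ remain convex in $x$ for a large $\beta$ independent of the sample. Condition (1.2) is preserved because $\Pi$ is nonexpansive. The added term is nonnegative, vanishes at $x^*$, and cancels in $L^{s+1}-L^s$. Finally, (3.3) holds with $M/n$ in place of $n^{-\gamma}$. The proof of Theorem 1 then goes through, although $L$ is no longer smooth. The case $q=1$ is symmetric. □

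For a box and an $\ell_1$ ball, the geometry of [4, 13], the optimal rate is thus $N^{-1/2}$ up to logarithms. The rate $1/N$ obtained there cannot be extended from bilinear functions to the class (1.2), even with exact solutions of all subproblems (1.3).

For two boxes, the worst-case gap stays above $c\Lambda/\ln^2N$ as long as $JN\le n^c$. A dimension-free guarantee of gap $\epsilon\Lambda$, for small $\epsilon$, therefore needs at least $\exp(c/\sqrt\epsilon)$ rounds.

One may ask whether subproblems other than (1.3) would help. We answer this when answers may contain small errors. Suppose that for each of the $J$ points $(x,y)$ named in a round the method receives two entire functions: a closed convex function within $\tau$ of $L(\cdot,y)$ on $X$, and a closed concave function within $\tau$ of $L(x,\cdot)$ on $Y$. It may process them in any way.

The method of section 4 works in this model. Each of the four uses of (4.2) in an iteration acquires an error of at most $2\tau$, so the bound of Theorem 2 increases by at most $8\tau$.

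**Theorem 5.** *Let $2\le p,q<\infty$ and $0<\theta\le1/2$. Let $X,Y$ be the nonnegative parts of the unit balls of $\ell_p^n$ and $\ell_q^n$, with $n\ge n_0(p,q,\theta,N,J)$. For every method with $N$ rounds in this model, there are a convex-concave function satisfying (1.2) and answers of accuracy $\tau=\theta\epsilon$ for which the gap is at least*

$$\epsilon=\frac{c\,\Lambda\,N^{-1/p-1/q}}{\ln N\,\ln(1/\theta)}$$

*with probability at least $1/2$. If $p=q$, the same statement holds with $\epsilon=c\,\theta\Lambda N^{-2/p}/\ln N$ for a smooth function whose second derivatives $L_{xx},L_{xy},L_{yy}$ all have norm at most $\Lambda$ on $X\times Y$.*

**Proof.** Put $M=N+1$ and $\zeta=\theta/4$, and use the standard $\ell_p$ norms. Take $M$ disjoint groups of $d=\lfloor n/M\rfloor$ coordinates. Draw indices $i_t$ and $j_t$ from group $t$, uniformly and independently. Define

$$a_t=\zeta+M^{1/p}x_{i_t},\qquad b_t=\zeta+M^{1/q}y_{j_t},\qquad L(x,y)=2\epsilon\,G(a,b).$$

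By Lemma 1(b), $L$ has coupling constant $6\epsilon\nu M^{1/p+1/q}\ln(1/\zeta)$. For $p=q$, all three second derivatives have norm at most $6\epsilon\nu M^{2/p}/\zeta$. If $c$ is small, these bounds are at most $\Lambda$ for the respective values of $\epsilon$.

Let $L^s$ be obtained by keeping only the terms $t\le s$ in (2.1). It is convex-concave, by the argument of Lemma 1(a). The omitted terms give

$$|L-L^s|\le2\epsilon\min(a_s,b_s).$$

If a point named in round $s$ has $a_s,b_s\le2\zeta$, answer with the two functions obtained from $L^s$. Their errors are at most $4\epsilon\zeta=\theta\epsilon$. Otherwise answer exactly.

Consider the auxiliary run that always answers round $s$ from $L^s$. The points of round $s$ are independent of $i_s$ and $j_s$, and the output is independent of $j_M$. A point of $X$ has at most $M\zeta^{-p}$ coordinates above $\zeta M^{-1/p}$. So $a_s>2\zeta$ has probability at most $M\zeta^{-p}/d$, and similarly for $b_s$.

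For large $n$, with probability at least $1/2$, the true run therefore coincides with the auxiliary one and its output has $b_M\le2\zeta$. Let $x^*$ have entries $M^{-1/p}$ at the indices $i_t$ and zeros elsewhere, and define $y^*$ likewise. Testing the output against these points, Lemma 1(d) gives a gap of at least $2\epsilon(3/4-2\zeta)\ge\epsilon$. □

Thus, when errors equal to a small fixed fraction of the target accuracy are allowed, the rate $N^{-2/p}$ is optimal on these sets up to one logarithm, even for functions with a Lipschitz gradient. For exact answers we make no such claim, since the functions of Theorem 1 have large second derivatives in $x$ alone and in $y$ alone. We also do not know whether the factor $\ln^2N$ in (1.5) can be removed.
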